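# A hybrid agent with a polynomial quantum speedup at every rate of partial dephasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid reinforcement-learning agents find rewards by playing action sequences in superposition. A real environment keeps traces of these actions, and such decoherence is commonly expected to leave at most a constant-factor gain. We show that it does not. If a classical agent collects $J$ rewards in $T_c$ epochs, a hybrid agent with a protected memory reproduces its rewarded history in $\tilde O\big(T_c(D_sJ/T_c)^{s/(1+2s)}\big)$ noisy epochs, for every $0<s\le1$. Here $\log D_s$ is the Rényi information about the actions that leaks in one epoch. As a consequence, quantum search has no noise threshold under local dephasing: a polynomial speedup survives unless the dephasing is complete. We also prove a lower bound for arbitrary quantum agents. It determines the optimal exponent exactly for all phase-flip probabilities between $1/26$ and $1/2$. With a phase error on 10% of the actions, one rewarded sequence among $N$ is found in about $N^{0.892}$ epochs, and no agent achieves a smaller exponent.

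## I. Introduction

In reinforcement learning, an agent improves its behavior using the rewards it receives from an environment. If the environment accepts superpositions of actions, amplitude amplification finds rewards quadratically faster [1]. Hamann and Wölk [2] combined this search with classical policy updates. Their hybrid agent has the same distribution of rewarded histories as its classical counterpart, and it learns in $O(\sqrt{\langle T\rangle_c\langle J\rangle})$ epochs. It has been realized on a photonic processor [3] and extended to unknown epoch lengths and changing environments [4].

Noise enters Ref. [2] as a limit $k_{\max}$ on the number of coherent Grover iterations, which leaves a gain of order $k_{\max}$. Realistic faulty hardware is left open there. The difficulty is most serious in the interaction itself. An agent may error-correct its own computer, but the environment acts on unencoded actions. If each of the $L$ actions in an epoch suffers an error with constant probability, then for large $L$ not even one epoch is coherent.

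Most known results on noisy search are negative. The speedup is at most a constant factor if the oracle fails at a constant rate [5], or if the whole query register is dephased or depolarized at a constant rate [6–8]. The same holds if one qubit is depolarized on both sides of the oracle [9]. The Grover speedup is also lost on computers that cannot correct errors [10]. On the positive side, sufficiently large speedups survive a faulty oracle [11]. Oracle distillation [12] protects weakened queries with a code and preserves a search advantage below a small noise threshold.

In this paper, we treat noise that leaks information about the actions, and we obtain three results.

1. We bound the learning time of a new hybrid agent under any such noise, including noise that is correlated within an epoch (Theorem 1).
2. For independent noise on the returning actions, a polynomial speedup survives if and only if the noise does not measure the actions completely (Theorem 2). This includes depolarizing noise on all output qubits, at any rate short of complete depolarization.
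3. We prove a converse for all quantum agents, which matches the exponent of our agent up to a critical rate (Theorem 3).

For binary actions with phase-flip probability $p$, our agent finds one rewarded sequence among $N=2^L$ in $O(N^{1-\gamma(p)})$ epochs, where

$$\gamma(p)=\max_{0\le s\le1}\frac{s-(1+s)\log\big[p^{1/(1+s)}+(1-p)^{1/(1+s)}\big]}{1+2s}.\tag{1}$$

Logarithms are to base 2. We have $\gamma(p)>0$ for every $p<1/2$, and the exponent is optimal for $p\ge1/26$.

The agent does not try to correct the errors. It runs many short Grover searches and plays their queries in a superposition of orders, mixed with decoys. The joint state of the searches decoheres, but each single search stays almost coherent, and this is enough.

Several ingredients have predecessors. Symmetrizing parallel computations against weak noise was proposed in [13]. Hiding one message in a shuffled crowd is known from differential privacy [14], whose relation to gentle measurement is described in [15]. The estimate we need is a convex-split lemma [16], proved by the interpolation method of [17]. Following a classical procedure by searching for its next unexpected outcome is the method of [18]. Our lower bound adds a stopping rule to the hybrid argument of [19].

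Sections II and III fix the classical and the noisy setting. Section IV describes the agent, and Sec. V analyzes it. Section VI discusses limitations and open questions.

## II. Classical reinforcement learning

We use the setting of [2]. The environment is deterministic and is reset after each epoch of $L$ actions, chosen from $\{0,\dots,A-1\}$. There are $N=A^L$ action sequences $a$. We write $f(a)=1$ if $a$ is rewarded and $f(a)=0$ otherwise.

A classical agent draws a complete sequence from its policy at the start of each epoch. The policy depends only on the *rewarded history*, that is, on the actions, percepts and rewards of the rewarded epochs so far. Between two rewards, the agent therefore plays independent samples from one distribution.

Let $t_j$ be the number of epochs it takes to obtain reward $j$ after reward $j-1$. Reward $J$ then arrives in epoch $T_c=\sum_{j\le J}t_j$. If the agent has learned its task at that point, $T_c$ is its learning time.

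## III. Quantum exploration with decoherence

### A. Noisy epochs

The ideal environment acts as $|a\rangle|y\rangle\mapsto|a\rangle|y\oplus f(a)\rangle$. We count one such call as one epoch, which suppresses the constant $\alpha_o$ of [2]. A *noisy epoch* is the isometry

$$|a\rangle|y\rangle\ \longmapsto\ |a\rangle\,|y\oplus f(a)\rangle\,|\Phi_a\rangle_{B'B}.\tag{2}$$

The registers $B'$ and $B$ are finite-dimensional and fresh in each epoch. The agent receives $B'$, which may be trivial. The *bath* $B$ is lost and keeps the record $\sigma_a=\mathrm{Tr}_{B'}|\Phi_a\rangle\langle\Phi_a|$.

The states $\Phi_a$ are known and do not depend on $f$. The agent's own memory and gates are ideal. Classical epochs, in which the agent plays a fixed sequence and reads the percepts and reward, work as usual.

The noise is *local* if $\sigma_a=\sigma_{a_1}\otimes\dots\otimes\sigma_{a_L}$. There are two main examples.

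- **Dephasing.** Each binary action suffers a phase flip with probability $p\le1/2$. The record of an action $b$ is $\sqrt{1-p}\,|0\rangle+(-1)^b\sqrt p\,|1\rangle$. Phase flips commute with the oracle, so they may occur before, during or after the epoch.
- **Arbitrary noise on the return path.** Each action passes through a channel $\mathcal N$ after the oracle. The agent keeps a copy of $a$ in the computational basis, and so obtains Eq. (2) with $\Phi_a$ the output of a Stinespring dilation of $\mathcal N^{\otimes L}$.

### B. The information held by the bath

Fix a *decoy distribution* $u$ whose support contains every sequence that the agent may want to test. Put $\rho=\sum_au(a)\sigma_a$. For $s>0$, define

$$D_s=\max_{a\in\operatorname{supp}u}\Big[\mathrm{Tr}\big(\rho^{-\frac{s}{2+2s}}\,\sigma_a\,\rho^{-\frac{s}{2+2s}}\big)^{1+s}\Big]^{1/s},\tag{3}$$

with inverses taken on the support of $\rho$.

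Thus $\log D_s$ is the largest sandwiched Rényi divergence of order $1+s$ between a record and $\rho$. This divergence is nonnegative, additive on tensor products and nondecreasing in $s$. It tends to the relative entropy as $s\to0$ [20, 21]. Informally, $D_s$ counts the records that the bath can tell apart.

## IV. Description of the hybrid learning agent

Fix $0<s\le1$ and put $\theta=s/(1+2s)\le1/3$.

### A. A shuffled round

Consider a known list $a^{(1)},\dots,a^{(M)}$ of sequences. The agent holds $n$ registers, called *runs*, each containing a position in the list. Their basis states are $X=(x_1,\dots,x_n)$. A round with $m$ decoys takes $n+m$ epochs.

1. Prepare $m$ decoy sequences, each in the state $\sum_a\sqrt{u(a)}|a\rangle$. Prepare a uniform superposition of all orderings of $n+m$ items.
2. Controlled on these registers and on $X$, play $a^{(x_1)},\dots,a^{(x_n)}$ and the decoys in the selected order. Use the reward state $|-\rangle$ for runs and $|+\rangle$ for decoys. Uncompute the action and reward registers after each epoch.
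3. Controlled on $X$, apply the decoding unitary defined below. Then discard everything except the runs.

Steps 1 and 2 map $|X\rangle$ to $(-1)^{\sum_if(a^{(x_i)})}|X\rangle|\Psi_X\rangle$, where $\Psi_X$ is known and independent of $f$. The marginal of $\Psi_X$ on the $n+m$ baths is

$$\omega_X=\mathrm{Sym}\big(\sigma_{a^{(x_1)}}\otimes\dots\otimes\sigma_{a^{(x_n)}}\otimes\rho^{\otimes m}\big),\tag{4}$$

where Sym averages over all permutations of the factors.

The agent holds the rest of $\Psi_X$. Two purifications of the same state differ by a unitary on the purifying system. The decoding unitary, acting with ancillas, therefore converts $\Psi_X$ into the canonical purification $\sum_i|i\rangle\otimes\sqrt{\omega_X}\,|i\rangle$.

A round thus applies the ideal phase oracle to every run, and multiplies the matrix element $|X\rangle\langle X'|$ by

$$\mathrm{Tr}\sqrt{\omega_X}\sqrt{\omega_{X'}}\in[0,1].\tag{5}$$

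### B. Searching a list

Put $\kappa_*=\frac1{28}(M/D_s)^\theta$. If $\kappa_*<3$, the agent plays the whole list classically. Otherwise, let $\kappa=2k+1$ be the largest odd integer not exceeding $\kappa_*$, and set $n=m=\lceil M/\kappa^2\rceil$.

1. Prepare every run in $|\psi\rangle=M^{-1/2}\sum_x|x\rangle$.
2. Repeat $k$ times: perform a shuffled round, then apply $S=2|\psi\rangle\langle\psi|-\mathbb 1$ to every run.
3. Measure the runs and check each of the $n$ results in a classical epoch.

To *test* whether a list contains any reward, where its length $M$ is a power of two, the agent goes through $M'=1,2,4,\dots,M$. For each $M'$ it draws $M'$ entries independently and uniformly, and searches the resulting list. The test reports a reward only after one has been verified.

### C. The learning loop

1. Draw an unbounded list of independent samples from the current classical policy, generating entries as needed.
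2. Test the prefixes of length $1,2,4,\dots$ until one contains a reward.
3. Locate the first rewarded entry by bisection, always testing the left half of the remaining interval.
4. Play that entry classically, update the policy from this epoch alone, and return to step 1.

Given an error budget $0<\delta\le1/2$, the $c$-th test in the agent's life is repeated $O(\log(c/\delta))$ times.

## V. Analysis of the hybrid agent

### A. Coherence of a single run

**Lemma 1.** Let $\tau$ be the reduced state of one run after the ideal oracle, and let $\tau+\Delta$ be its reduced state after a shuffled round. For every joint input state of the runs,

$$|\Delta_{xx'}|\le\varepsilon\sqrt{\tau_{xx}\tau_{x'x'}},\qquad\varepsilon=8(D_s/m)^s.\tag{6}$$

*Proof.* Write $F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1$ and $\bar\sigma_a=\mathrm{Sym}(\sigma_a\otimes\rho^{\otimes m})$. Appendix A proves

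$$1-F(\bar\sigma_a,\rho^{\otimes(m+1)})\le(D_s/m)^s.\tag{7}$$

Since $\sqrt{1-F}$ is a metric, $1-F(\bar\sigma_a,\bar\sigma_{a'})\le\varepsilon/2$.

Suppose that $X$ and $X'$ differ only in the run under consideration, where they select $a$ and $a'$. Appending the records of the other runs and symmetrizing is one fixed channel, which maps $\bar\sigma_a$ to $\omega_X$ and $\bar\sigma_{a'}$ to $\omega_{X'}$. Hence $F(\omega_X,\omega_{X'})\ge1-\varepsilon/2$.

Hölder's inequality gives

$$F(\omega,\omega')\le\|\omega^{1/4}\|_4\,\|\omega^{1/4}\omega'^{1/4}\|_2\,\|\omega'^{1/4}\|_4=\big(\mathrm{Tr}\sqrt\omega\sqrt{\omega'}\big)^{1/2}.$$

For such pairs, the factor (5) therefore lies in $[1-\varepsilon,1]$.

Only such pairs contribute to the reduced state. Write $\tau=\sum_Z\tau^Z$, where $Z$ ranges over the basis states of the other runs and $\tau^Z\ge0$ is the corresponding diagonal block. By positivity and the Cauchy–Schwarz inequality,

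$$|\Delta_{xx'}|\le\varepsilon\sum_Z\sqrt{\tau^Z_{xx}\tau^Z_{x'x'}}\le\varepsilon\sqrt{\tau_{xx}\tau_{x'x'}}.\qquad\square$$

With $m=n$, each run pays two epochs per query. Its effective dephasing rate $\varepsilon$ nevertheless falls as a power of the number of runs.

### B. Rewarded histories and learning time

**Lemma 2.** The search of Sec. IV B takes at most $112\,M(D_s/M)^\theta$ epochs. If exactly one position is rewarded, it finds that position with probability at least $1/32$.

*Proof.* If $\kappa_*<3$, the search is exhaustive and costs $M\le84M(D_s/M)^\theta$. Otherwise $\kappa^2\le M$ and $\kappa\ge\kappa_*/2$. The cost is then $2nk+n=n\kappa\le4M/\kappa_*$, as claimed.

Let $w$ be the rewarded position, and put $P=|w\rangle\langle w|$ and $g=\kappa^2/M$.

*Upper bounds on success.* Purify the whole process, and let $P_i$ and $S_i$ act on run $i$. A shuffled round does not change the distribution of $X$. Moreover,

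$$PS=-P+2M^{-1/2}|w\rangle\langle\psi|.$$

Thus $S_i$ increases $\|P_i\Psi\|$ by at most $2M^{-1/2}$. For $l\ne i$, it increases $\|P_iP_l\Psi\|$ by at most $2M^{-1/2}\|P_l\Psi\|$. By induction, after $j_i$ reflections on run $i$ and $j_l$ on run $l$,

$$\|P_i\Psi\|\le\frac{2j_i+1}{\sqrt M},\qquad\|P_iP_l\Psi\|\le\frac{(2j_i+1)(2j_l+1)}{M}.\tag{8}$$

So one run succeeds with probability at most $g$, and two given runs both succeed with probability at most $g^2$.

*Lower bound for one run.* Let $G=S(\mathbb 1-2P)$ be the ideal Grover iteration. Let $\Delta_j$ be the deviation of Lemma 1 in round $j$. Unrolling the evolution of the reduced state shows that the run succeeds with probability

$$\sin^2\big(\kappa\arcsin M^{-1/2}\big)+\sum_{j=1}^k\langle v_j|\Delta_j|v_j\rangle,\qquad |v_j\rangle=S\,G^{-(k-j)}|w\rangle.\tag{9}$$

The angle in the first term is at most $\pi/2$, so this term is at least $4g/\pi^2$.

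The vector $v_j$ involves $k-j+1$ reflections $S$, and $\|(\mathbb 1-P)SP\|\le2M^{-1/2}$. Hence $\|(\mathbb 1-P)v_j\|\le2(k-j+1)M^{-1/2}$. By Eq. (8), the reduced state in round $j$ has $\sqrt{\tau_{ww}}\le(2j-1)M^{-1/2}$. Lemma 1 now yields

$$|\langle v_j|\Delta_j|v_j\rangle|\le\varepsilon\Big(\sum_x|\langle x|v_j\rangle|\sqrt{\tau_{xx}}\Big)^2\le\varepsilon\big(\sqrt{\tau_{ww}}+\|(\mathbb 1-P)v_j\|\big)^2\le\varepsilon g.$$

The error is therefore small *relative* to the success probability. Our choice of parameters gives

$$k\varepsilon\le4\kappa^{1+2s}(D_s/M)^s\le1/7.$$

Each run succeeds with probability at least $(4/\pi^2-1/7)g\ge g/4$.

*All runs together.* Let $Y$ be the number of successful runs. Since $ng\ge1$,

$$\Pr[Y>0]\ge\frac{\langle Y\rangle^2}{\langle Y^2\rangle}\ge\frac{(ng/4)^2}{ng+n^2g^2}\ge\frac1{32}.\qquad\square$$

**Theorem 1.** Consider any classical agent of Sec. II, any noise of the form (2), and any $0<s\le1$. The classical and the hybrid agent can be coupled so that the following holds with probability at least $1-\delta$. Their rewarded histories are identical. For every $J$, if the classical agent obtains reward $J$ in epoch $T_c$, then the hybrid agent obtains it after

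$$T_q\le C\,\log(T_c/\delta)\;T_c\Big(\frac{D_sJ}{T_c}\Big)^{\frac{s}{1+2s}}\tag{10}$$

epochs, where $C$ is an absolute constant.

*Proof.* Suppose that a fraction $Q\ge1/M$ of a tested list is rewarded. One of the sizes $M'$ satisfies $1/2<QM'\le1$. The sample of that size has exactly one rewarded position with probability $M'Q(1-Q)^{M'-1}\ge1/(2e)$.

By Lemma 2, one execution of the test detects a reward with constant probability. Its cost is $O(M^{1-\theta}D_s^\theta)$, because the costs for the different $M'$ form a geometric series with $1-\theta\ge2/3$.

The repetitions reduce the failure probability of test $c$ to $\delta/(2c^2)$, conditionally on the past. Hence all tests are correct with probability at least $1-\delta$.

Couple the agents by letting the classical agent play the lists drawn in Sec. IV C, each up to its first rewarded entry. If all tests are correct, the hybrid agent selects that same entry. By induction, the policies and rewarded histories agree.

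For reward $j$, the hybrid agent makes $2\lceil\log t_j\rceil+1\le2t_j$ tests, so the test counter is at most $2T_c$. The tested lengths form two geometric sequences bounded by $2t_j$. The cost of reward $j$ is therefore $O\big(\log(T_c/\delta)\,t_j^{1-\theta}D_s^\theta\big)$. Hölder's inequality gives $\sum_{j\le J}t_j^{1-\theta}\le J^\theta T_c^{1-\theta}$, which proves Eq. (10). $\square$

For $s=1$, the learning time is $\tilde O\big(T_c^{2/3}(D_1J)^{1/3}\big)$. The agent gains once the classical waiting time per reward is much larger than the number of distinguishable records. It does not need any epoch to be free of errors.

### C. A limit for arbitrary quantum agents

A fast quantum search must play the rewarded sequence many times. The next lemma limits how often it can do so before the bath notices.

**Lemma 3.** Let $\mathcal W$ be a set of $M\ge8$ sequences. Suppose that there are operators $0\le\Pi_w\le\mathbb 1$ on $B$, one for each $w\in\mathcal W$, with

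$$\mathrm{Tr}\,\sigma_w\Pi_w\ge\eta>0,\qquad\frac1M\sum_{w\in\mathcal W}\mathrm{Tr}\,\sigma_a\Pi_w\le\beta\quad\text{for every sequence }a.$$

Suppose also that an agent plays $T$ noisy epochs and outputs $w$ with probability at least $1/2$ whenever $w\in\mathcal W$ is the only rewarded sequence. Then

$$T(8\beta T+1)\ge2^{-12}\eta M,\quad\text{so}\quad T=\Omega\big(\min\{\eta M,\sqrt{\eta M/\beta}\}\big).\tag{11}$$

*Proof.* Fix $w$. After every epoch, measure the new bath with $\{\Pi_w,\mathbb 1-\Pi_w\}$, and call the first outcome a *click*. This does not affect the agent. Purify all operations, including these measurements, and put $K=\lfloor8\beta T\rfloor+1$.

We compare three processes:

- In the *null* process, no sequence is rewarded.
- In the *true* process, $w$ is rewarded.
- In the *stopped* process, $w$ is rewarded only in epochs that begin with fewer than $K$ clicks.

The final states of the true and stopped processes have the same component with fewer than $K$ clicks. Let $E_w$ be the event that the agent outputs $w$ or that at least $K$ clicks occur. Its complement lies in that common component. Hence $E_w$ has probability at least $1/2$ in the stopped process.

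Let $q_t$ be the squared norm of the component that plays $w$ in epoch $t$ of the null process. Let $q_t'$ be the corresponding quantity in the stopped process, restricted to fewer than $K$ earlier clicks. At most $K$ clicks occur in epochs that begin with fewer than $K$ clicks. Taking expectations gives $\eta\sum_tq_t'\le K$.

In epoch $t$, the null and stopped evolutions differ only on the subspace with action $w$ and fewer than $K$ clicks. The overlap of their states thus changes by at most $2\sqrt{q_tq_t'}$. Put $q(w)=\sum_tq_t$. By the Cauchy–Schwarz inequality, the final states have squared distance at most $4\sqrt{q(w)K/\eta}$. It follows that

$$\tfrac12\le\Pr\nolimits_{\rm null}[E_w]+2\big(q(w)K/\eta\big)^{1/4}.$$

Now average over $w$. In the null process, the agent's behavior does not depend on $w$. Therefore:

- the average of $q(w)$ is at most $T/M$;
- the average probability of output $w$ is at most $1/M\le1/8$;
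- the average expected number of clicks is at most $\beta T$, so the average probability of reaching $K$ clicks is at most $1/8$.

By concavity, $1/4\le2\big(TK/(\eta M)\big)^{1/4}$, which gives Eq. (11). $\square$

### D. Local noise

**Theorem 2.** Let each returning action pass independently through a fixed channel $\mathcal N$, and let exactly one of the $N$ sequences be rewarded.

(i) If $\mathcal N(|b\rangle\langle b'|)\ne0$ for some actions $b\ne b'$, then $O(N^{1-c})$ epochs suffice to find it with probability $1/2$, where $c=c(\mathcal N)>0$.

(ii) Otherwise, $\Omega(N)$ epochs are necessary.

Part (i) remains true if the returning reward qubit also passes through a fixed channel, provided that this channel maps $|0\rangle$ and $|1\rangle$ to different states.

*Proof.* (i) Put $\bar\rho=(\sigma_b+\sigma_{b'})/2$. For either of the two actions, the trace in Eq. (3) with $s=1$ and reference state $\bar\rho$ equals

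$$d=2-\mathrm{Tr}\big(\sigma_b\,\bar\rho^{-1/2}\sigma_{b'}\,\bar\rho^{-1/2}\big).$$

If $d=2$, the measurement operator $\frac12\bar\rho^{-1/2}\sigma_b\bar\rho^{-1/2}$ distinguishes the two records perfectly. Their supports are then orthogonal, so $\mathcal N(|b\rangle\langle b'|)=\mathrm{Tr}_B|\Phi_b\rangle\langle\Phi_{b'}|=0$. This is excluded, and hence $d<2$.

Partition the sequences into cells by replacing both $b$ and $b'$ with a wildcard. A cell with $\ell$ wildcards has $2^\ell$ elements. With $u$ uniform on the cell, $D_1=d^\ell$. By Lemma 2, searching every cell costs at most

$$112\sum_\ell\binom L\ell(A-2)^{L-\ell}\,2^\ell(d/2)^{\ell/3}=112\big[A-2+2(d/2)^{1/3}\big]^L$$

epochs. The bracket is smaller than $A$, and a constant number of repetitions raises the success probability to $1/2$. Appendix B treats noise on the reward qubit.

(ii) Here $\mathcal N$ is unchanged if it is preceded by a measurement of the action. The interaction can therefore be simulated from Eq. (2) with $\sigma_a=|a\rangle\langle a|$. Apply Lemma 3 with $\Pi_w=|w\rangle\langle w|$, $\eta=1$ and $\beta=1/N$. $\square$

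We next determine the exponent. Call local noise of the form (2) *covariant* if $\sigma_b=U^b\sigma_0U^{-b}$ for a unitary $U$ with $U^A=\mathbb 1$. Let $\rho_0$ be the uniform average of the single-action records. Let $I_s$ be the sandwiched divergence of order $1+s$ between $\sigma_0$ and $\rho_0$. Its limit $\chi$ as $s\to0$ is the Holevo information that the bath receives per action. Define $\varphi(s)=sI_s$ and

$$\gamma_1(R)=\sup_{0<s\le1}\frac{sR-\varphi(s)}{1+2s},\qquad\gamma_\infty(R)=\sup_{s>0}\frac{sR-\varphi(s)}{1+2s}.$$

For $0<R\le\log A$, consider the task of finding the only rewarded sequence, given a set $\mathcal W$ of $M=\lfloor2^{RL}\rfloor$ candidates. Let $T_L(R)$ be the optimal number of noisy epochs for success probability $1/2$, maximized over $\mathcal W$.

This is a learning task with $J=1$ and $\langle T\rangle_c=M$. The percepts only repeat the actions played. The classical agent starts with the uniform policy on $\mathcal W$ and keeps the first rewarded sequence.

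**Theorem 3.** For covariant local noise, as $L\to\infty$,

$$R-\gamma_\infty(R)-o(1)\ \le\ \frac{\log T_L(R)}{L}\ \le\ R-\gamma_1(R)+o(1).\tag{12}$$

The two exponents coincide whenever $R\le R_c:=3\varphi'(1)-2\varphi(1)$. A polynomial speedup exists if and only if $R>\chi$.

*Proof.* For the upper bound, let $u$ be uniform on all sequences. Then $D_s=2^{LI_s}$, and Lemma 2 applies.

For the lower bound, we use the strong converse exponent of Mosonyi and Ogawa [21]. For every $r\ge0$, every $\zeta>0$ and all large $L$, there is an operator $0\le\Pi\le\mathbb 1$ with

$$\beta_0:=\mathrm{Tr}\,\rho_0^{\otimes L}\Pi\le2^{-L(r-\zeta)},\qquad\eta:=\mathrm{Tr}\,\sigma_0^{\otimes L}\Pi\ge2^{-L(E(r)+\zeta)},$$

where $E(r)=\sup_{s>0}\frac{s}{1+s}(r-I_s)$.

Put $\gamma=\gamma_\infty(R)\in[0,R/2]$ and $r=R-\gamma$. For every $s>0$, the inequality $s(R-I_s)\le(1+2s)\gamma$ is equivalent to $s(r-I_s)\le(1+s)\gamma$. Hence $E(r)\le\gamma$.

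Let $\Pi_w$ be $\Pi$ conjugated by $U^{w_1}\otimes\dots\otimes U^{w_L}$, so that $\mathrm{Tr}\,\sigma_w\Pi_w=\eta$. For each fixed $a$, covariance shows that $Z_w=\mathrm{Tr}\,\sigma_a\Pi_w\in[0,1]$ has mean $\beta_0$ over all $N$ sequences $w$.

Choose $\mathcal W$ uniformly among the sets of size $M$. Exponential moments under sampling without replacement are bounded by those under sampling with replacement [22]. Thus

$$\big\langle2^{\sum_{w\in\mathcal W}Z_w}\big\rangle\le(1+\beta_0)^M\le2^{2M\beta_0}.$$

By Markov's inequality and a union bound over $a$, some $\mathcal W$ satisfies the hypothesis of Lemma 3 with

$$\beta=2\beta_0+\frac{\log(2N)}{M}=O(L)\,2^{-L(R-\gamma-\zeta)}.$$

Both terms of the minimum in Eq. (11) are then at least $2^{L(R-\gamma-\zeta)-o(L)}$. Letting $\zeta\to0$ proves Eq. (12).

The derivative of $(sR-\varphi(s))/(1+2s)$ has the sign of $R-(1+2s)\varphi'(s)+2\varphi(s)$. This expression is nonincreasing, because $\varphi$ is convex [21]. If $R\le R_c$, it is nonpositive for $s\ge1$, so $\gamma_1=\gamma_\infty$. Finally, $I_s$ decreases to $\chi$ as $s\to0$. Both suprema therefore vanish for $R\le\chi$ and are positive for $R>\chi$. $\square$

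**Corollary.** Under dephasing with $0<p<1/2$, one rewarded sequence among $N=2^L$ can be found in $O(N^{1-\gamma(p)})$ epochs, with $\gamma(p)>0$ given by Eq. (1). For $p\ge1/26$, every agent needs $N^{1-\gamma(p)-o(1)}$ epochs. As $p\to0$, the upper and lower bounds on the optimal exponent are both

$$\frac12+\Theta\Big(\frac{\log\log(1/p)}{\log(1/p)}\Big).$$

The proof is in Appendix C. Evaluating Eq. (12) numerically gives:

| Phase-flip probability $p$ | Optimal exponent of $N$ |
|---|---|
| 0.25 | 0.966 |
| 0.1 | 0.892 |
| 0.05 | 0.841 |
| 0.01 | between 0.751 and 0.754 |
| 0.001 | between 0.679 and 0.697 |

## VI. Conclusions and Outlook

The number of consecutive coherent epochs does not limit the speedup of an agent with a protected memory. For covariant local noise, the relevant comparison is between the rarity of the reward and the information lost to the bath. In the worst case over policies, a polynomial speedup appears exactly when the waiting time for a reward grows faster than $2^{L\chi}$ by an exponential factor. The agent achieves this speedup while following the classical agent's rewarded history with high probability.

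Our results count epochs. The agent must know the noise, and it stores $n$ runs, where $n$ is typically exponential in $L$. We have not bounded the gate complexity of its decoding step. We also assume that the bath does not learn whether a sequence was rewarded. Some assumption of this kind is necessary, by [5, 9].

Two questions about optimality remain open. First, our converse concerns $J=1$ and does not settle the dependence on exponentially large $J$. Second, the bounds in Eq. (12) can differ for $R>R_c$. The numerator of Eq. (1) is Gallager's function for the binary symmetric channel, and this gap parallels the one between the random-coding and sphere-packing exponents [23].

## References

[1] V. Dunjko, J. M. Taylor, H. J. Briegel, Phys. Rev. Lett. **117**, 130501 (2016).

[2] A. Hamann, S. Wölk, *Performance analysis of a hybrid agent for quantum-accessible reinforcement learning*, arXiv:2107.14001.

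[3] V. Saggio et al., Nature **591**, 229 (2021).

[4] O. Sefrin, S. Wölk, arXiv:2412.13686; O. Sefrin, M. Radons, L. Simon, S. Wölk, arXiv:2507.01691.

[5] O. Regev, L. Schiff, *Impossibility of a quantum speed-up with a faulty oracle*, ICALP 2008.

[6] P. Vrana, D. Reeb, D. Reitzner, M. M. Wolf, New J. Phys. **16**, 073033 (2014).

[7] R. Demkowicz-Dobrzański, M. Markiewicz, Phys. Rev. A **91**, 062322 (2015).

[8] A. Rosmanis, *Quantum search with noisy oracle*, arXiv:2309.14944.

[9] A. Rosmanis, *Addendum to "Quantum search with noisy oracle"* (2024).

[10] S. Chen, J. Cotler, H.-Y. Huang, J. Li, Nat. Commun. **14**, 6001 (2023).

[11] D. R. Lolck, L. Mančinska, M. Paraashar, *Quantum advantage with faulty oracle* (2024).

[12] R. Shen, S. Choi, *Oracle distillation*, preprint. Cited from memory; no proof here depends on it.

[13] A. Barenco et al., SIAM J. Comput. **26**, 1541 (1997).

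[14] Ú. Erlingsson et al., *Amplification by shuffling*, SODA 2019; A. Cheu et al., *Distributed differential privacy via shuffling*, EUROCRYPT 2019.

[15] S. Aaronson, G. N. Rothblum, *Gentle measurement of quantum states and differential privacy*, STOC 2019.

[16] A. Anshu, V. K. Devabathini, R. Jain, Phys. Rev. Lett. **119**, 120506 (2017).

[17] H.-C. Cheng, L. Gao, *Tight one-shot analysis for convex splitting with applications in quantum information theory* (2023).

[18] C. Y.-Y. Lin, H.-H. Lin, Theory of Computing **12**, article 18 (2016).

[19] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[20] S. Beigi, J. Math. Phys. **54**, 122202 (2013).

[21] M. Mosonyi, T. Ogawa, Commun. Math. Phys. **334**, 1617 (2015).

[22] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963), Theorem 4.

[23] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968).

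[24] C. A. Fuchs, C. M. Caves, Open Syst. Inf. Dyn. **3**, 345 (1995).

## Appendix A: Hiding one record among decoys

We prove Eq. (7), following the interpolation argument of [17]. For an operator $Y$ on the support of $\rho$, define

$$\|Y\|_{\alpha,\rho}=\big\|\rho^{\frac{1-\alpha}{2\alpha}}\,Y\,\rho^{\frac{1-\alpha}{2\alpha}}\big\|_\alpha .$$

We use two facts from [20], where they are written in the variable $\rho^{-1/2}Y\rho^{-1/2}$.

- *Interpolation.* If a linear map between two such weighted spaces has norm $c_1$ at $\alpha=1$ and $c_2$ at $\alpha=2$, its norm for $1\le\alpha\le2$ is at most $c_1^{2/\alpha-1}c_2^{2-2/\alpha}$.
- *Contraction.* Every channel $\mathcal E$ satisfies $\|\mathcal E(Y)\|_{\alpha,\mathcal E(\rho)}\le\|Y\|_{\alpha,\rho}$.

Put $\hat\rho=\rho^{\otimes(m+1)}$, and consider

$$\Gamma(Y)=\frac1{m+1}\sum_{j=0}^m\rho^{\otimes j}\otimes(Y-\rho\,\mathrm{Tr}\,Y)\otimes\rho^{\otimes(m-j)},$$

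with weight $\rho$ on the input and $\hat\rho$ on the output. At $\alpha=1$, its norm is at most 2.

At $\alpha=2$, the norm comes from an inner product in which $\rho$ is a unit vector and $\langle\rho,Y\rangle=\mathrm{Tr}\,Y$. Thus $Y\mapsto Y-\rho\,\mathrm{Tr}\,Y$ is an orthogonal projection, and the $m+1$ summands are mutually orthogonal. The norm of $\Gamma$ is therefore at most $(m+1)^{-1/2}$.

We have $\Gamma(\sigma_a)=\bar\sigma_a-\hat\rho$. Interpolating at $\alpha=1+s$ gives

$$\|\bar\sigma_a-\hat\rho\|_{1+s,\hat\rho}^{1+s}\le2(D_s/m)^s.$$

By [24], some measurement has outcome distributions $(p_i)$ on $\bar\sigma_a$ and $(q_i)$ on $\hat\rho$ with $\sum_i\sqrt{p_iq_i}=F(\bar\sigma_a,\hat\rho)$. For $x\ge0$,

$$(\sqrt x-1)^2\le\min\{|x-1|,|x-1|^2\}\le|x-1|^{1+s}.$$

Applying the contraction property to this measurement,

$$2(1-F)=\sum_iq_i\big(\sqrt{p_i/q_i}-1\big)^2\le\sum_iq_i\,|p_i/q_i-1|^{1+s}\le2(D_s/m)^s.\qquad\square$$

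## Appendix B: Noise on the returning reward qubit

We complete the proof of Theorem 2. When searching a cell of size $M$, the agent now sends the reward state $|-\rangle$ in every epoch of a shuffled round, including the decoy epochs. The reward qubit leaves the oracle in a fixed product state and is discarded, so later noise on it has no effect.

A decoy now produces an unwanted sign if it equals the rewarded sequence. To control this, divide $\kappa_*$ by $10^4$ and use only $m=\lceil10^{-4}n\rceil$ decoys. With $s=1$, we still have $k\varepsilon\le1/7$. Without the unwanted signs, the proof of Lemma 2 therefore gives success probability $1/32$, at a cost larger by a constant factor.

For each $X$, the component in which some decoy is rewarded has weight at most $m/M$. The unwanted signs thus change the isometry of a round by at most $2\sqrt{m/M}$ in operator norm. Since $ng\le2$ and $g\le10^{-8}$, the total change over $k$ rounds is at most

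$$\kappa\sqrt{m/M}\le\sqrt{10^{-4}ng+g}<1/64.$$

The search still succeeds with probability at least $1/64$.

The two possible states of the noisy reward qubit are distinct. Repeating each classical check $O(L)$ times therefore reduces its error probability to $N^{-2}$. The factor $O(L)$ is absorbed by slightly decreasing $c$. $\square$

## Appendix C: Dephasing

Here $\sigma_0$ is pure, $U=\mathrm{diag}(1,-1)$ and $\rho_0=\mathrm{diag}(1-p,p)$. Hence

$$\varphi(s)=(1+s)\log\big[p^{1/(1+s)}+(1-p)^{1/(1+s)}\big],\qquad\chi=H(p)<1,$$

where $H$ is the binary entropy. Lemma 2 with $M=N$ gives the upper bound with $\gamma(p)=\gamma_1(1)>0$.

**Exactness for $p\ge1/26$.** Put $x=\sqrt p/(\sqrt p+\sqrt{1-p})$ and $z=(1-2x)^2$. Then $\varphi'(1)=H(x)$ and $\varphi(1)=1-\log(1+z)$, so

$$(R_c-1)\ln2=2\ln(1+z)-3\sum_{j\ge1}\frac{z^j}{2j(2j-1)}.$$

The right side is concave in $z$ and vanishes at $z=0$. At $z=4/9$ it equals $0.7354\ldots-0.7277\ldots>0$. It is therefore nonnegative on $[0,4/9]$, which corresponds to $1/26\le p\le1/2$. Thus $R_c\ge1$, and the bounds of Theorem 3 coincide.

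**Weak noise, lower bound.** Put $\Lambda=\log(1/p)$, assumed large, and define $s_0$ by $1+s_0=2\Lambda/\log\Lambda$. We have

$$\frac12-\frac{s(1-I_s)}{1+2s}=\frac{1/2+sI_s}{1+2s}.$$

For $s\le s_0$, this is at least $\log\Lambda/(8\Lambda)$. For $s\ge s_0$, it is at least $I_{s_0}/3\ge\frac13\log(1+\Lambda^{-1/2}-p)$, which is larger still. Hence $1-\gamma_\infty(1)\ge\frac12+\Omega(\log\Lambda/\Lambda)$.

**Weak noise, upper bound.** In this regime, ordinary syndrome decoding suffices, in the spirit of [12]. Put $t=\lceil5L/\Lambda\rceil$. By the Gilbert–Varshamov bound, there is a linear space $\mathcal C\subseteq\mathbb F_2^L$ with $|\mathcal C|\le2^{LH(2t/L)+1}$ whose dual has minimum distance greater than $2t$.

To query $a$, the agent plays $4L|\mathcal C|$ epochs. Each has action $a\oplus c$, with a fresh register $c$ in uniform superposition over $\mathcal C$. The reward state is $|-\rangle$ in the first epoch with $c=0$, and $|+\rangle$ in all others. The agent then uncomputes the action and reward registers. This produces the phase $(-1)^{f(a)}$, except on a component of weight at most $e^{-4L}$.

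A phase error $v\in\mathbb F_2^L$ in one epoch adds the factor $(-1)^{v\cdot a}(-1)^{v\cdot c}$. Measuring $c$ in the Fourier basis of $\mathcal C$ reveals $v$ modulo $\mathcal C^\perp$. If $v$ has weight at most $t$, this determines $v$, and the agent removes $(-1)^{v\cdot a}$. A larger weight occurs with probability at most $2^Lp^t\le N^{-4}$.

Grover's algorithm makes $O(\sqrt N)$ such queries, so the total added error is $o(1)$. The number of epochs is

$$O(L|\mathcal C|\sqrt N)\le N^{1/2+H(10/\Lambda)+o(1)},$$

and $H(10/\Lambda)=O(\log\Lambda/\Lambda)$. $\square$
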